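# Optimal Sketches for Rényi Divergence and Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits of a sample are needed to estimate its divergence from another sample. Two parties each hold $n$ observations from a density of Hölder smoothness $s$ on $[0,1]^d$, and they exchange $W$ bits. For the $L_2^2$, Rényi, Tsallis, Kullback–Leibler and other analytic divergences, we find the minimax risk for all $n$ and $W$, up to constants if $s>d/4$ and up to logarithms otherwise. If $s>d/4$, the parametric rate costs $\Theta(n^{\max\{d/(4s+d),\,d/(2s)-1\}})$ bits, so $s=d/\sqrt8$ is a new critical smoothness. Uniformly efficient estimation is possible exactly when $W$ is of larger order. If $s<d/4$, the minimax rate costs $\Omega(n)$ bits. The upper bounds use a sketch computed from each sample alone, without knowledge of the divergence. The lower bounds allow arbitrary interaction.

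## 1 Introduction

How much of a sample must be kept in order to compare it with others? The question arises whenever divergences are used to learn from distributions. Each image or experimental subject is a sample, and each sample is compared with many others. One would like to summarize every sample once and then work only with the summaries. The same question arises when two samples are stored at different sites.

Krishnamurthy, Kandasamy, Póczos and Wasserman [1] showed that Rényi and related divergences can be estimated at rate $n^{-1/2}$ when $s>d/4$, and that this rate is impossible when $s<d/4$. Their best estimator processes the two samples jointly, using order $n^{2d/(4s+d)}$ basis functions and numerical integrals that depend on both samples. They asked whether statistical and computational efficiency can be combined.

We find the exact tradeoff when the resource is the size of the summary. With $W$ bits, the minimax risk is

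$$
\rho(n,W)=n^{-\frac12}+n^{-\frac{4s}{4s+d}}+W^{-\frac12-\frac{2s}{d}}+\min\Big\{(n^2W)^{-\frac{s}{2s+d}},\ (nW)^{-\frac{2s}{4s+d}}\Big\}.
$$

This holds up to constants for $s>d/4$, and up to logarithms for all $s$. The first two terms form the classical rate. The third is present even if each party knows its density exactly. The fourth is the cost of compressing a signal that is mixed with sampling noise.

Three consequences stand out.

- For $s>d/4$, a summary of size polynomially smaller than $n$ loses nothing, not even in the asymptotic variance. For $s<d/4$, the sample is essentially incompressible.
- One summary serves all analytic divergences.
- Interaction and advance knowledge of the divergence do not improve the rate.

Section 2 reviews earlier work. Sections 3 and 4 give the estimators and the theorems, Section 5 outlines the proofs, and Section 6 lists open questions. Complete proofs are in the appendices.

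### 1.1 Preliminaries

Put $\gamma=s/d$, and let $\lfloor s\rfloor$ be the largest integer strictly below $s$. Let $[g]_s$ be the largest Hölder constant, with exponent $s-\lfloor s\rfloor$, of the partial derivatives of $g$ of order $\lfloor s\rfloor$. Set $\|g\|_s=[g]_s+\max_{|\zeta|\le\lfloor s\rfloor}\|D^\zeta g\|_\infty$. We write $\langle g,h\rangle=\int gh$, without conjugation. Throughout, $n$ is sufficiently large.

One party holds i.i.d. observations $X_1,\dots,X_n\sim p$. The other independently holds $Y_1,\dots,Y_n\sim q$. The target is

$$T(p,q)=\int_{[0,1]^d}\Phi(p(x),q(x))\,dx .$$

We use two models. Both allow a shared random string and private coins.

1. In a **$W$-bit protocol**, the parties exchange at most $W$ bits in any number of rounds. The earlier bits and the shared string determine who speaks next. At the end, one party outputs an estimate.
2. A **$W$-bit sketch** is a single randomized map from a sample to at most $W$ bits. A decoder estimates $T$ from the two sketches and the shared string.

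Every sketch gives a protocol, since one party can send its sketch to the other.

## 2 Related Work

Without a constraint, the rate $n^{-1/2}+n^{-4s/(4s+d)}$ for smooth functionals of one density is due to Bickel and Ritov, Birgé and Massart, Laurent, and Kerkyacharian and Picard [2–5]. Two-density functionals are treated in [1], the $L_2^2$ divergence in [6], and efficient two-sample estimation in [7]. We claim no novelty for the first two terms of $\rho$.

Sutherland, Oliva, Póczos and Schneider [8] embed samples in Euclidean space so as to approximate certain divergences. They combine plug-in density estimates with Fourier features. Abdullah et al. [9] sketch divergences between known discrete distributions. Neither work determines the size needed for statistical optimality.

The closest two-party result is that of Andoni, Malkin and Nosatzki [10], who study the communication needed to test closeness of two discrete distributions from samples. Gopalan et al. [11] study the estimation of $\mathbb E f(X,Y)$ when each party knows one marginal. Liu [12] finds optimal rates for estimating a joint density at a point when the coordinates are split between two parties with unlimited data. The two entries of the minimum in $\rho$ have counterparts in the streaming uniformity testers of [13, 14], and [13] also restricts samples to a random part of the domain. To our knowledge, the communication cost of estimating a divergence between smooth densities has not been determined before, even for $L_2^2$.

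Our lower bound uses the symmetric strong data processing framework of Liu, Cuff and Verdú [15] and of Hadar, Liu, Polyanskiy and Shayevitz [16]. Those papers treat binary symmetric and Gaussian sources, and [12] treats sparse binary sources. We need an inequality for Poisson mixtures at every intensity, and we prove one by a stopping argument. The lower bound for the third term of $\rho$ is an embedding of the Gap-Hamming problem [17, 16].

The upper bound borrows multilevel Monte Carlo [18], randomized rounding with Elias codes [19], and the use of a coarser resolution for cubic terms [5]. Removing bias one Fourier mode at a time has a Gaussian analogue that goes back to Kolmogorov [20].

## 3 The Estimators

Suppose that the densities take values in $[\kappa_l,\kappa_u]$ and that $\Phi$ is real analytic on $(0,\infty)^2$. Multiply $\Phi$ by a Gevrey-2 cutoff that equals one near $[\kappa_l,\kappa_u]^2$ and has compact support in $(0,3\kappa_u)^2$. The product is again Gevrey-2. Hence, with $\omega_0=2\pi/(3\kappa_u)$, near $[\kappa_l,\kappa_u]^2$ we have

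$$
\Phi(u,v)=\sum_{k,l\in\mathbb Z}c_{kl}\,e^{i\omega_0(ku+lv)},\qquad |c_{kl}|\le Ce^{-c\sqrt{|k|+|l|}}. \tag{1}
$$

Thus $T=\sum c_{kl}I_{kl}$, where $I_{kl}=\langle e^{i\omega_0kp},e^{i\omega_0lq}\rangle$. Both of our estimators have the form

$$\widehat T=\operatorname{Re}\sum_{|k|,|l|\le K}c_{kl}\widehat I_{kl}.$$

The $\widehat I_{kl}$ do not depend on $\Phi$.

Partition $[0,1]^d$ into $m_j=2^{jd}$ dyadic cubes. Let $P_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube, and let $H_j(x,y)$ be its kernel. Put $P_{-1}=0$. The range of $P_j-P_{j-1}$ has dimension $D_j\asymp m_j$. It has a real orthonormal basis of *wavelets* $\psi_\lambda$, each supported on one cube of level $\max(j-1,0)$.

At a level $J$, we estimate the function $e^{i\omega_0kp}$ by

$$
\widehat A_k(x)=\prod_{t=1}^n\Big(1+\frac{i\omega_0k}{n}H_J(x,X_t)\Big). \tag{2}
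$$

Define $\widehat B_l$ from the second sample in the same way. The mean of (2) is $(1+i\omega_0kP_Jp/n)^n$, which is within $O(k^2/n)$ of $e^{i\omega_0kP_Jp}$. So the product performs the von Mises corrections of all orders at once, using one sample only.

**Encoding a vector.** Let $x\in\mathbb C^D$, and fix a budget $N\ge1$ and a floor $\delta>0$.

1. Keep the first $\min(N,D)$ coordinates in a shared uniformly random order.
2. Let $S$ be the smallest of $\delta,2\delta,4\delta,\dots$ that is at least the root mean square of the kept coordinates.
3. Round their real and imaginary parts, independently and without bias, to adjacent multiples of $S2^{-\lfloor N/D\rfloor}$.
4. Record the resulting integers and $\log_2(S/\delta)$ in an Elias code.

Suppose $x$ and $y$ were encoded with possibly different budgets. We estimate $\sum_\lambda x_\lambda y_\lambda$ by $D$ times the average product of the rounded values over the coordinates kept for both.

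**The wavelet sketch.** Given $W$, let $m=m_J$ be the largest power of $2^d$ with

$$m\le\min\{(n^2W)^{1/(4\gamma+2)},\ W^{1+1/(4\gamma)}\}.$$

Set $K=\lfloor\min\{\log^3n,W^{1/4}\}\rfloor$, $j_W=\lfloor\log_{2^d}W\rfloor$ and $\eta_j=\min\{|j-j_W|,J-j\}$. For each $|k|\le K$ and $0\le j\le J$, encode the level-$j$ wavelet coefficients of $\widehat A_k$ with floor $m_j^{-1/2-\gamma}$ and budget

$$N_{kj}=\Big\lceil\frac{W}{(1+|k|)^2(1+\eta_j)^2}\Big\rceil .$$

At each level, the same random order is used for all $k$. The estimate $\widehat I_{kl}$ is the sum over $j$ of the decoded inner products.

**The window sketch.** This sketch is for $\gamma\le1/4$ and large budgets. Fix an integer $w$ with $n^{4\gamma}\le w\le n$, and set $K=\lfloor\log^3n\rfloor$. Choose powers $m^\circ\le m'\le m''$ of $2^d$ with

$$m^\circ\asymp n/\log^6n,\qquad m''\asymp(nw)^{1/(4\gamma+1)},\qquad m'\asymp\sqrt{nm''},$$

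and call the corresponding projections $P^\circ,P',P''$. The $m^\circ$ cubes are the *windows*. Draw $w$ shared windows independently and uniformly. The sketch lists the observations in these windows, with their indices, to $O(\log n)$ binary digits. If a chosen window contains more than $2\kappa_un/m^\circ$ observations, the sketch reports failure and the decoder outputs zero.

The decoder splits each sample by index into blocks $0,1,2,3$ of size $\lfloor n/4\rfloor$. From block 0 it forms the products (2) at resolution $m^\circ$, with the block size in place of $n$. For $b=1,2,3$, let $\mu_b$ be $\omega_0k$ times the empirical measure of the $b$th $X$ block plus $\omega_0l$ times that of the $b$th $Y$ block. Put $\hat r_b=(P''-P^\circ)\mu_b$ and $\hat v_b=(P'-P^\circ)\mu_b$, and let

$$
\widehat F=\widehat A_k\widehat B_l\Big(1+i\hat r_1-\tfrac12\hat r_1\hat r_2-\tfrac i6\hat v_1\hat v_2\hat v_3\Big). \tag{3}
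$$

On a window $C$, this function depends only on the observations in $C$. The estimate $\widehat I_{kl}$ is the average of $m^\circ\int_C\widehat F$ over the chosen windows.

Every function integrated in either sketch is a piecewise polynomial. Given the $c_{kl}$, two wavelet sketches are compared in $W\operatorname{polylog}(n)$ arithmetic operations.

## 4 Theoretical Results

**Assumption 1 (Densities).** The densities $p,q$ belong to the class $\Sigma$ of densities $g$ with $\|g\|_s\le L$ and $\kappa_l\le g\le\kappa_u$. The parameters $s>0$, $L>1$ and $0<\kappa_l<1<\kappa_u$ are known.

**Assumption 2 (Functional).** $\Phi$ is real analytic on $(0,\infty)^2$.

**Assumption 3 (Coupling).** $\Phi_{uv}(1,1)\ne0$.

Assumption 3 is needed only for lower bounds. It excludes, for example, $\Phi(u,v)=\Phi_1(u)+\Phi_2(v)$, where one number is a sufficient message. Our upper bounds do not require periodicity. Our lower bounds use periodic densities, so they also apply in the setting of [1].

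Let $W_0=n^{4\gamma}(\log n)^{-24\gamma-12}$. Constants may depend on $s,d,L,\kappa_l,\kappa_u$ and $\Phi$, but not on $n$ or $W$.

**Theorem 1 (Upper bound).** *Under Assumption 1, for every $W\ge1$ there is a $W$-bit sketch such that every $\Phi$ satisfying Assumption 2 has a decoder with*

$$
\sup_{p,q\in\Sigma}\mathbb E|\widehat T-T|\le
\begin{cases}
C\rho(n,W)&\text{if } s>d/4\text{ or }W\le W_0,\\
C\rho(n,W)(\log n)^C&\text{otherwise.}
\end{cases}
$$

**Theorem 2 (Lower bound).** *Under Assumptions 1–3, every $W$-bit protocol satisfies*

$$
\sup_{p,q\in\Sigma}\mathbb E|\widehat T-T|\ge
\begin{cases}
c\rho(n,W)&\text{if } s>d/4\text{ or }W\le W_0,\\
c\rho(n,W)(\log n)^{-C}&\text{otherwise.}
\end{cases}
$$

*The first bound also holds if $W\ge n^{4\gamma+\epsilon}$ for a fixed $\epsilon>0$, with $c$ depending on $\epsilon$.*

Write $\mathbb P_n,\mathbb Q_n$ for the empirical measures and $\mathbb P,\mathbb Q$ for the true ones. The average of the efficient influence function (see [7]) is

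$$L_n=(\mathbb P_n-\mathbb P)\Phi_u(p,q)+(\mathbb Q_n-\mathbb Q)\Phi_v(p,q).$$

Call an estimator *uniformly efficient* if $\sup_{p,q\in\Sigma}\mathbb E|\widehat T-T-L_n|=o(n^{-1/2})$.

**Corollary 3 (Thresholds).** *Under Assumptions 1–3, the number of bits needed to attain the unconstrained minimax rate, by a sketch or by a protocol, is as follows.*

| Smoothness | Bits |
|---|---|
| $s\ge d/\sqrt8$ | $\Theta(n^{d/(4s+d)})$ |
| $d/4<s\le d/\sqrt8$ | $\Theta(n^{d/(2s)-1})$ |
| $s=d/4$ | $n$, up to logarithmic factors |
| $s<d/4$ | $\Omega(n)$ and $O(n\log n)$ |

*For $s>d/4$, put $W_\star=n^{\max\{d/(4s+d),\,d/(2s)-1\}}$. Uniformly efficient estimation with $W_n$ bits is possible if and only if $W_n/W_\star\to\infty$.*

For comparison, a fixed truncation to $m$ basis coefficients has worst-case bias of order $m^{-2s/d}$. It therefore needs $n^{d/(4s)}$ coefficients for the parametric rate, which is polynomially more than $W_\star$ for every $s>d/4$. When $s\ge d/\sqrt8$, $W_\star$ is the square root of the number of coefficients used in [1].

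### 4.1 Some examples

Assumptions 2 and 3 hold for $(u-v)^2$ and for $u^\alpha v^\beta$ with $\alpha\beta\ne0$. They also hold for $vf(u/v)$ when $f$ is analytic and $f''(1)\ne0$. This covers the $L_2^2$, Tsallis, Kullback–Leibler, squared Hellinger, $\chi^2$ and Jensen–Shannon divergences.

For the Rényi divergence of order $\alpha\ne0,1$, the integral $\int p^\alpha q^{1-\alpha}$ lies in a compact subinterval of $(0,\infty)$. The logarithm is bi-Lipschitz there. After clipping estimates to this interval, both theorems transfer.

The variance of $\sqrt nL_n$ is

$$\int\Phi_u^2\,p-\Big(\int\Phi_u\,p\Big)^2+\int\Phi_v^2\,q-\Big(\int\Phi_v\,q\Big)^2 .$$

Each integral satisfies Assumption 2, so the same sketches estimate it consistently. If $s>d/4$, $W_n/W_\star\to\infty$ and this variance is positive, the sketches therefore yield asymptotically exact Wald intervals.

## 5 Proof Sketches

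### 5.1 Upper Bound

At level $j$, the function $\widehat A_k$ has signal energy $m_j^{-2\gamma}$ and noise energy $m_j/n$. Levels with $m_j\ll W$ are stored almost exactly. At a finer level, sampling $W$ coefficients gives an error of order $(m_j^{-2\gamma}+m_j/n)/\sqrt W$. The signal part peaks at $m_j\asymp W$, and the noise part peaks at the finest level. The budgets $N_{kj}$ concentrate at these two places, which avoids a logarithmic loss.

**Proposition 4.** *If $W\le W_0$, the wavelet sketch has $O(W)$ bits and*

$$
\mathbb E|\widehat T-T-L_n|\lesssim W^{-\frac12-2\gamma}+(n^2W)^{-\frac{\gamma}{2\gamma+1}}+n^{-\frac12}\Big(\frac mn+m^{-2\gamma}\Big)^{\frac12}.
$$

Once the resolution exceeds $n$, most cubes are empty, and observations are cheaper to store than coefficients.

**Proposition 5.** *If $\gamma\le1/4$ and $n^{4\gamma}\le w\le n$, the window sketch has $O(w\log^7n)$ bits and $\mathbb E|\widehat T-T|\lesssim(nw)^{-2\gamma/(4\gamma+1)}$.*

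### 5.2 Lower Bound

We perturb both densities by bumps with signs $\theta$ and $\theta'$. The functional is then affine in $\sum_j\theta_j\theta'_j$, so an accurate protocol can tell equal signs from independent signs. Each party sees only a noisy version of its own signs. The next lemma limits what the parties can learn by talking.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $\pi$ be a distribution on a countable set, and let $u$ satisfy*

$$\mathbb E_\pi u=0,\qquad|u|\le\tfrac12,\qquad\mathbb E_\pi e^{u^2/b^2}\le1+\sigma^2/b^2,$$

*where $0<\sigma\le b$ and $C_0b^2\sigma^2\le1$. Suppose that the parties hold the two coordinates of any finite number of i.i.d. pairs, drawn either from*

$$P(x,y)=\pi(x)\pi(y)\big(1+u(x)u(y)\big)$$

*or from $\bar P=\pi\otimes\pi$. Then the transcript $\Pi$ of any $W$-bit protocol satisfies*

$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le C_0b^2\sigma^2W .$$

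The factor $b^2\sigma^2$, in place of $b^4$, matters when most cubes are empty, because then $\sigma\ll b$.

## 6 Discussion

For $s>d/4$, the cost in bits of divergence estimation is now known up to constants. The following questions remain.

1. What are the exact logarithmic factors when $s\le d/4$ and $W>W_0$? The results of [12] suggest that interaction may save a logarithm there.
2. What is the optimal sketch size without shared randomness?
3. Can a sketch adapt to unknown $s$ at no extra cost?

## References

[1] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. Nonparametric estimation of Rényi divergence and friends. ICML 2014. arXiv:1402.2966.

[2] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[3] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[4] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 1996.

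[5] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[6] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. On estimating $L_2^2$ divergence. arXiv:1410.8372.

[7] T. Berrett, R. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.*, 2023.

[8] D. Sutherland, J. Oliva, B. Póczos, J. Schneider. Linear-time learning on distributions with approximate kernel embeddings. AAAI 2016.

[9] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S. Venkatasubramanian. Sketching, embedding and dimensionality reduction in information theoretic spaces. AISTATS 2016.

[10] A. Andoni, T. Malkin, N. Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.

[11] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

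[12] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

[13] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.

[14] C. Canonne, J. Q. Yang. Simpler distribution testing with little memory. arXiv:2311.01145.

[15] J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inform. Theory*, 2017.

[16] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

[17] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[18] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: communication-efficient SGD via gradient quantization and encoding. NeurIPS 2017.

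[20] A. N. Kolmogorov. Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1950.

[21] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

## A Detailed Proofs of the Upper Bound

Fix $|k|,|l|\le K$. Write $\omega=\omega_0k$, $\nu=\omega_0l$, $f=\omega p+\nu q$, $\widehat A=\widehat A_k$ and $\widehat B=\widehat B_l$. In bounds for a fixed pair $(k,l)$, the symbols $\lesssim$ and $O(\cdot)$ may also hide a fixed polynomial in $|k|+|l|$. By (1), such factors are harmless after summing against $|c_{kl}|$. In this notation, $f$, $e^{i\omega p}$, $e^{i\nu q}$ and $e^{if}$ all have $\|\cdot\|_s\lesssim1$.

We use these standard facts about local polynomial projections:

$$
\|g-P_jg\|_\infty\lesssim[g]_s\,m_j^{-\gamma},\qquad\|P_jg\|_\infty\lesssim\|g\|_\infty,\qquad|H_j|\le Cm_j. \tag{4}
$$

The first two hold cube by cube. Also $\int H_j(x,y)^2dy=H_j(x,x)$. A level-$j$ wavelet satisfies $\|\psi_\lambda\|_1\lesssim m_j^{-1/2}$ and $|\langle g,\psi_\lambda\rangle|\lesssim\|g\|_s\,m_j^{-1/2-\gamma}$.

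We use the Efron–Stein inequality in the form $\operatorname{Var}Z\le\sum_t\mathbb E|Z-Z_t|^2$, where $Z_t$ does not depend on the $t$th independent input.

### A.1 Two lemmas

**Lemma 7.** *Let $m=m_J$ and suppose that $k^2m=O(n)$. Then, uniformly in $x$ and $h\in L_2$:*

1. $\mathbb E|\widehat A(x)|^2\le C$ *and* $\operatorname{Var}\widehat A(x)\lesssim m/n$.
2. $|\mathbb E\widehat A(x)-e^{i\omega P_Jp(x)}|\lesssim1/n$.
3. $\operatorname{Var}\langle\widehat A,h\rangle\lesssim\|h\|_2^2/n$.

*Parts 1 and 2 also hold for the product $\widehat A^{-t}$ with the $t$th factor deleted.*

*Proof.* By independence and (4),

$$\mathbb E|\widehat A(x)|^2=\big(1+\omega^2\,\mathbb EH_J(x,X_1)^2/n^2\big)^n\le e^{C\omega^2m/n}.$$

With $y=\omega P_Jp(x)$, the mean is $(1+iy/n)^n$, whose modulus is at least one. This proves part 1. Part 2 follows from $|1+iy/n-e^{iy/n}|\le y^2/(2n^2)$ and $|1+iy/n|^n\le C$. Deleting a factor does not increase the second moment, and it changes the mean by $O(|y|/n)$.

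For part 3, observe that

$$
\langle\widehat A-\widehat A^{-t},h\rangle=\frac{i\omega}{n}\,P_J(\widehat A^{-t}h)(X_t). \tag{5}
$$

The point $X_t$ is independent of $\widehat A^{-t}$ and has density at most $\kappa_u$. So the second moment of (5) is at most $\kappa_u\omega^2n^{-2}\,\mathbb E\|\widehat A^{-t}h\|_2^2\lesssim\|h\|_2^2/n^2$. Now apply Efron–Stein. ∎

**Lemma 8.** *The vector encoding uses $O(N)$ bits in addition to those for $S$. Let $x,y\in\mathbb C^D$ be independent, with $\mathbb E|x_\lambda|^2\le V$ and $\mathbb E|y_\lambda|^2\le V$ for all $\lambda$, where $V\ge\delta^2$. If $N$ is the smaller of the two budgets, the decoded inner product has mean squared error at most*

$$CD^2V^2\,2^{-N/D}/N .$$

*Proof.* With budget $N$, the recorded integers have mean absolute value at most $2^{\lfloor N/D\rfloor}+1$. An integer $z$ costs $O(1+\log(1+|z|))$ bits. By Jensen's inequality, the total is $O(\min(N,D)(1+\lfloor N/D\rfloor))=O(N)$.

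Now let $N$ be the smaller budget, and put $N'=\min(N,D)$. Sampling causes no error if $N\ge D$. Otherwise its mean squared error is at most $(D/N)\sum_\lambda\mathbb E|x_\lambda y_\lambda|^2\le D^2V^2/N$.

Given the shared order, the two encodings are independent, and each has $\mathbb ES^2\le\delta^2+4V\le5V$. Given also $x$ and $y$, the rounding errors are independent and centered. Hence rounding contributes at most $C(D/N')^2N'V^24^{-\lfloor N/D\rfloor}$. Both contributions obey the stated bound, since $N/D\le2^{N/D}$. ∎

### A.2 Proof of Proposition 4

Since $W\le W_0$, we have $m\le n/\log^6n$, so Lemma 7 applies.

**Length.** There are $O(W^{1/4}\log(2W))$ pairs $(k,j)$, and $\sum_{k,j}N_{kj}=O(W)$. Deterministically, $\|\widehat A\|_\infty\le\exp(C\omega^2m^2/n)$. Both $|\omega|$ and $m$ are bounded by polynomials in $W$, so each exponent $\log_2(S/\delta)$ costs $O(\log(2W))$ bits. The total length is $O(W)$.

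**Bias before compression.** Let $U=\langle P_J\widehat A,P_J\widehat B\rangle$. By independence and Lemma 7,

$$\mathbb EU=\langle P_Je^{i\omega P_Jp},P_Je^{i\nu P_Jq}\rangle+O(1/n).$$

Each exponential is within $O(m^{-\gamma})$ of a function with bounded Hölder norm, and hence within $O(m^{-\gamma})$ of its own projection. By orthogonality, removing the outer projections costs $O(m^{-2\gamma})$. Taylor's theorem and orthogonality then give

$$
\int\big(e^{iP_Jf}-e^{if}\big)=-i\big\langle(I-P_J)e^{if},(I-P_J)f\big\rangle+O(m^{-2\gamma})=O(m^{-2\gamma}).
$$

Therefore $|\mathbb EU-I_{kl}|\lesssim m^{-2\gamma}+1/n$.

**Fluctuation before compression.** Put

$$R=U-\frac{i\omega}n\sum_te^{if(X_t)}-\frac{i\nu}n\sum_te^{if(Y_t)}.$$

By (5), deleting the factor and the summand that involve $X_t$ changes $R$ by

$$\frac{i\omega}{n}\Big[P_J\big(\widehat A^{-t}P_J\widehat B\big)-e^{if}\Big](X_t).$$

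The $L_2$ norm of the function in brackets is at most

$$\|\widehat A^{-t}(P_J\widehat B-e^{i\nu q})\|_2+\|\widehat A^{-t}-e^{i\omega p}\|_2+\|(I-P_J)e^{if}\|_2 .$$

By independence, Lemma 7 and (4), this has second moment $O(m/n+m^{-2\gamma})$. The same holds for each $Y_t$. Efron–Stein gives

$$\operatorname{Var}R\lesssim(m/n+m^{-2\gamma})/n .$$

**Compression.** Lemma 7 and (4) give $\|\mathbb E\widehat A-e^{i\omega p}\|_\infty\lesssim m^{-\gamma}+1/n$. Together with part 3 of that lemma, this shows that every coefficient at a level $j\le J$ satisfies

$$\mathbb E|\langle\widehat A,\psi_\lambda\rangle|^2\lesssim m_j^{-1-2\gamma}+1/n .$$

The same holds for $\widehat B$. Put $N_j=\min(N_{kj},N_{lj})\gtrsim W/(1+\eta_j)^2$. By Lemma 8 and Minkowski's inequality,

$$
\big(\mathbb E|\widehat I_{kl}-U|^2\big)^{1/2}\lesssim\sum_{j=0}^J\Big(m_j^{-2\gamma}+\frac{m_j}n\Big)\frac{2^{-N_j/(2D_j)}}{\sqrt{N_j}} .
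$$

We split this sum into three parts.

- The terms with $m_j/n$ sum to $O(m/(n\sqrt W))$, because $\eta_j\le J-j$.
- The terms with $m_j^{-2\gamma}$ and $j\ge j_W$ sum to $O(W^{-1/2-2\gamma})$, because $\eta_j\le j-j_W$.
- For the terms with $m_j^{-2\gamma}$ and $j<j_W$, use $2^{-x/2}\lesssim x^{-2\gamma-1}$. The $j$th term is then $\lesssim(m_j/W)(1+j_W-j)^{4\gamma+3}\,W^{-1/2-2\gamma}$. These terms also sum to $O(W^{-1/2-2\gamma})$.

**Summation.** By the choice of $m$,

$$m^{-2\gamma}+\frac{m}{n\sqrt W}\lesssim W^{-1/2-2\gamma}+(n^2W)^{-\gamma/(2\gamma+1)} .$$

Sum the preceding bounds against $|c_{kl}|$. Differentiating (1) shows that the centered linear terms subtracted in $R$, weighted by $c_{kl}$ and summed over all frequencies, equal $L_n$. The frequencies beyond $K$ contribute $O(e^{-c\sqrt K})\lesssim1/n+W^{-1/2-2\gamma}$ to both $T$ and $L_n$. This proves the proposition. ∎

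### A.3 Proof of Proposition 5

Each chosen window contributes $O(\log^6n)$ points, so the length is $O(w\log^7n)$. By the Chernoff bound, failure has probability at most $2ne^{-c\log^6n}$.

If there is no failure, then $|\widehat A|,|\widehat B|\le C$ on the chosen windows. As long as each point stays in its finest cube, the output is therefore Lipschitz in the points with constant $n^{O(1)}$. Truncating binary expansions preserves these cubes, so $O(\log n)$ digits change the output by $O(1/n)$. It remains to analyze (3) with exact observations and no cap on their number.

**Bias.** Put $r=f-P^\circ f$, $g=e^{iP^\circ f}$ and $a_0=(m^\circ)^{-\gamma}$. Lemma 7 and Taylor's theorem give

$$
\begin{aligned}
\mathbb E\widehat F&=g\Big(1+iP''r-\tfrac12(P''r)^2-\tfrac i6(P'r)^3\Big)+O(1/n),\\
e^{if}&=g\Big(1+ir-\tfrac12r^2-\tfrac i6r^3\Big)+O(a_0^4).
\end{aligned}
$$

Consider a window of side $h$, so that $h^s=a_0$. Subtracting a Taylor polynomial from $f$ shows that, on this window, $|D^\zeta r|\lesssim h^{s-|\zeta|}$ for $|\zeta|\le\lfloor s\rfloor$, and $[r]_s\lesssim1$. Hence $P^\circ f=f-r$ and $g$ have bounded Hölder norms there. Leibniz's rule then gives $[gr]_s\lesssim1$ and $[gr^2]_s\lesssim a_0$ on each window.

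Let $P$ be the projection at a resolution $M\ge m^\circ$. Put $z=r-Pr=f-Pf$, so that $|z|\lesssim M^{-\gamma}$. For $j=1,2,3$, the binomial expansion and orthogonality give

$$
\int g\big(r^j-(Pr)^j\big)=j\big\langle(I-P)(gr^{j-1}),z\big\rangle+O\big(a_0^{(j-2)_+}M^{-2\gamma}\big)=O\big(a_0^{(j-2)_+}M^{-2\gamma}\big).
$$

Consequently,

$$\Big|\mathbb E\int\widehat F-I_{kl}\Big|\lesssim(m'')^{-2\gamma}+(m^\circ m'^2)^{-\gamma}+(m^\circ)^{-4\gamma}+1/n\lesssim(m'')^{-2\gamma}.$$

The last step uses $m'^2\asymp nm''$ and $m''\lesssim n^{2/(4\gamma+1)}=o((m^\circ)^2)$.

**Variance.** Note that $m''\gtrsim n$. We claim that every union $\Omega$ of windows satisfies

$$\operatorname{Var}\int_\Omega\widehat F\lesssim|\Omega|\,m''/n^2. \tag{6}$$

The conditional mean given block 0 is $\langle\widehat A\widehat B,h_0\rangle$, for a bounded deterministic function $h_0$ supported on $\Omega$. Applying Lemma 7 to each sample in turn bounds its variance by $O(|\Omega|/n)$.

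For the conditional variance, apply Efron–Stein to blocks 1, 2 and 3. With the other blocks fixed, each term that involves block $b$ has the form $\langle h_1,(P-P^\circ)\mu_b\rangle$ with $P\in\{P',P''\}$. Its variance is $O(\|h_1\|_2^2/n)$. Here $h_1$ is a constant multiple of $1_\Omega\widehat A\widehat B$ times one of the following: the constant 1, one factor $\hat r$, or two independent factors $\hat v$. By (4),

$$\mathbb E|\hat r_b(x)|^2\lesssim m''/n,\qquad\mathbb E|\hat v_b(x)|^2\lesssim m'/n .$$

Since $(m'/n)^2\asymp m''/n$, all three cases give $\mathbb E\|h_1\|_2^2\lesssim|\Omega|m''/n$. This proves (6).

For a single window $C$, (6) and $|\mathbb E\widehat F|\lesssim1$ give

$$\mathbb E\Big|m^\circ\int_C\widehat F\Big|^2\lesssim1+m^\circ m''/n^2\lesssim m''/n .$$

So averaging over $w$ random windows estimates $\int\widehat F$ with mean squared error $O(m''/(nw))$. Applying (6) to the whole cube gives $\operatorname{Var}\int\widehat F\lesssim m''/n^2\le m''/(nw)$. Finally, $m''/(nw)\asymp(m'')^{-4\gamma}$. Summing over $k,l$ completes the proof, since the frequencies beyond $K$ contribute $O(1/n)$. ∎

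### A.4 Proof of Theorem 1

Dividing $W$ by $x\ge1$ multiplies $\rho$ by at most a fixed power of $x$. So constant factors in the length of a sketch do not matter. For bounded $W$, the estimate zero suffices.

- If $W\le W_0$, the minimum in $\rho$ is its first entry. Use Proposition 4 and $\mathbb E|L_n|\lesssim n^{-1/2}$.
- If $\gamma>1/4$ and $W>W_0$, use Proposition 4 with budget $n\le W_0$. This gives risk $O(n^{-1/2})$.
- If $\gamma\le1/4$ and $W_0<W<Cn^{4\gamma}\log^7n$, use Proposition 4 with budget $W_0$.
- If $\gamma\le1/4$ and $W$ is larger, use Proposition 5 with $w\asymp\min\{n,W/\log^7n\}$.

The last two cases lose only a power of $\log n$. ∎

## B Detailed Proofs of the Lower Bound

### B.1 Proof of Lemma 6

In this subsection, $X$ and $Y$ denote the inputs of the two parties. Condition on the shared string. Expectations and informations refer to $P$, or to $\bar P$ if they carry a bar.

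Given the inputs, the probability of a partial transcript is a function of $X$ times a function of $Y$. So under $\bar P$, the posterior of the inputs is a product $f\otimes g$, and each bit changes only one factor. Let $Q$ be the final posterior under $P$, and put $R=I(X;Y)-I(X;Y\mid\Pi)$. The chain rule gives

$$I(X;Y)=\mathrm{KL}(P_\Pi\|\bar P_\Pi)+\mathbb E\,\mathrm{KL}(Q\|f\otimes g),$$

and hence

$$
R=\mathrm{KL}(P_\Pi\|\bar P_\Pi)+\mathbb E\big[\mathrm{KL}(Q_X\|f)+\mathrm{KL}(Q_Y\|g)\big]. \tag{7}
$$

It suffices to bound $R$.

**One pair.** Write $F=\mathbb E_fu$, $F_2=\mathbb E_fu^2$, $G=\mathbb E_gu$ and $G_2=\mathbb E_gu^2$. Then

$$\frac{dP_\Pi}{d\bar P_\Pi}=1+FG\ge\frac34,\qquad\frac{dQ_X}{df}=\frac{1+Gu}{1+FG},$$

and similarly for $Q_Y$. Bound each divergence in (7) by the $\chi^2$ divergence, and use $G^2\le G_2$. This gives

$$
R\le3\,\bar{\mathbb E}\big[F^2G_2+G^2F_2\big]. \tag{8}
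$$

Let $\Delta=\mathrm{KL}(f\|\pi)+\mathrm{KL}(g\|\pi)$. At any stopping time of the protocol, $\bar{\mathbb E}\Delta\le\bar I(\Pi;X,Y)$. Under $\pi$, the variable $u$ is centered and $\mathbb Ee^{u^2/b^2}\le2$, so it is sub-Gaussian with variance proxy $Cb^2$. Applying the Donsker–Varadhan inequality to multiples of $u$ and to $u^2/b^2$ yields

$$
F^2+G^2\le Cb^2\Delta,\qquad\max(F_2,G_2)\le b^2\Delta+\sigma^2. \tag{9}
$$

Initially $F_2,G_2\le\sigma^2$. Let $\tau$ be the first time that one of them exceeds $2\sigma^2$, and let $E$ be the event that this happens. Outside $E$, the integrand in (8) is at most $2Cb^2\sigma^2\Delta$.

On $E$, the integrand is at most $2F_2G_2$. This product is a martingale under $\bar P$, because $F_2G_2$ is the conditional mean of $u(X)^2u(Y)^2$. Hence $\bar{\mathbb E}[1_EF_2G_2]$ may be evaluated at time $\tau$. At that time, one factor is still at most $2\sigma^2$. The other exceeds $2\sigma^2$, so by (9) it is at most $2b^2\Delta$. Altogether,

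$$R\le Cb^2\sigma^2\,\bar I(\Pi;X,Y).$$

Since $\bar P\le\frac43P$ for one pair,

$$\bar I(\Pi;X,Y)\le\bar{\mathbb E}\,\mathrm{KL}(P_{\Pi|X,Y}\|P_\Pi)\le\tfrac43I(\Pi;X,Y).$$

Thus $R\le\eta I(\Pi;X,Y)$, where $\eta=C_1b^2\sigma^2$ and $C_1$ is absolute. Take $C_0=4C_1$, so that $\eta\le1/4$. The identity $I(\Pi;X,Y)=I(\Pi;X|Y)+I(\Pi;Y|X)+R$ now gives

$$
R\le2\eta\,\big[I(\Pi;X|Y)+I(\Pi;Y|X)\big]. \tag{10}
$$

**Many pairs.** We use the conditioning of [21, 15]. Let $O_j=(X_{<j},Y_{>j})$. The chain rule gives

$$I(X;Y|\Pi)\ge\sum_jI(X_j;Y_j|\Pi,O_j),\qquad I(X;Y)=\sum_jI(X_j;Y_j|O_j).$$

Given $O_j$, the first party can privately draw $X_{>j}$ and the second can privately draw $Y_{<j}$. So $\Pi$ is a protocol for the single pair $(X_j,Y_j)$, and (10) implies

$$R\le2\eta\sum_j\big[I(\Pi;X_j|X_{<j},Y_{\ge j})+I(\Pi;Y_j|X_{\le j},Y_{>j})\big].$$

Given $(X_{<j},Y_{\ge j})$, the vector $Y_{<j}$ is independent of $X_j$. So the first term is at most $I(\Pi;X_j|X_{<j},Y)$, and these bounds sum to $I(\Pi;X|Y)\le W$. The second terms are handled symmetrically. Hence $R\le4\eta W$. ∎

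### B.2 The densities

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, with $|\varphi|\le1$, that is odd under $x_1\mapsto1-x_1$. Let $m$ be the $d$th power of an integer, and place rescaled copies $\varphi_1,\dots,\varphi_m$ on the cubes of a regular grid. For $\theta\in\{\pm1\}^m$, set

$$p_\theta=1+a\sum_j\theta_j\varphi_j,\qquad a=c_0m^{-\gamma}.$$

These densities lie in $\Sigma$ if $c_0$ is small. By the symmetry of $\varphi$, the contribution of cube $j$ to $T(p_\theta,p_{\theta'})$ depends only on $\theta_j\theta_j'$. Taylor expansion gives

$$
T(p_\theta,p_{\theta'})=T_0+\frac{T_1}{m}\sum_j\theta_j\theta'_j,\qquad T_1=a^2\,\Phi_{uv}(1,1)\|\varphi\|_2^2+O(a^3). \tag{11}
$$

So $|T_1|\asymp a^2$ if $c_0$ is small.

We use the following testing argument. Suppose that under two priors, $T$ lies with probability at least $0.99$ in two sets at distance $\Gamma$. A protocol with risk at most $\Gamma/200$ then gives, with one more bit, a test with both error probabilities at most $0.02$. By Pinsker's inequality, this is impossible if the two laws of the transcript have KL divergence at most 1. It remains impossible if the input laws are first changed by $o(1)$ in total variation.

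**Count experiment.** Put $\mu=2n/m$. For each cube $j$, give the first party independent counts

$$N_j^\pm\sim\mathrm{Poisson}\big(\mu(1\pm a\theta_j)/2\big).$$

That party draws $N_j^\pm$ points from the density $m(1\pm\varphi_j)$ on cube $j$, and shuffles all its points. Given their number, the points are i.i.d. from $p_\theta$. There are at least $n$ of them except with probability $e^{-cn}$, so the party can run the protocol. The second party does the same with $\theta'$.

Let $\pi$ be the law of $(N^+,N^-)$ for a uniform sign, and put $Z=N^+-N^-$. Given the sign $\theta_j$, the law is $\pi\cdot(1+\theta_ju)$, where

$$u=\tanh(Z\operatorname{artanh}a),\qquad|u|\le2a|Z| .$$

Thus a uniform $\theta=\theta'$ gives the law $P$ of Lemma 6, and independent uniform $\theta,\theta'$ give $\bar P$. By (11) and Chebyshev's inequality, these two priors have $\Gamma\asymp a^2$ for large $m$.

If $a^2\mu\le1$, then $\mathbb EZ^2=\mu+a^2\mu^2\le2\mu$, and the conditional mean of $Z$ has modulus at most $\sqrt\mu$. With Bernstein's inequality, this gives

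$$
\mathbb E_\pi u^2\le8a^2\mu,\qquad\Pr(|Z|\ge\sqrt\mu+y)\le2e^{-y^2/(2\mu+y)}. \tag{12}
$$

### B.3 Proof of Theorem 2

We treat the four terms of $\rho$ in order. Each stated value of $m$ is rounded up to a $d$th power.

**First term.** The function $(x,y)\mapsto T(1+x\varphi,1+y\varphi)$ has a nonzero mixed derivative at the origin. So for some small fixed $y$, its derivative in $x$ at $x=0$ is nonzero. The choices $x=0$ and $x=cn^{-1/2}$ give $\Gamma\asymp n^{-1/2}$. The full samples then have KL divergence at most 1 if $c$ is small.

**Second term.** Take $m=n^{2/(4\gamma+1)}$ in the count experiment. Then $a^2\mu\le1$. Even the full inputs have KL divergence at most

$$m\chi^2(P\|\bar P)=m(\mathbb E_\pi u^2)^2\le64ma^4\mu^2\le256c_0^4\le1 .$$

So the risk is $\gtrsim a^2\asymp n^{-4\gamma/(4\gamma+1)}$.

**Third term.** Give the parties $\theta$ and $\theta'$ themselves, from which they can draw their samples. Compare independent signs with signs of correlation $\xi=c(W+1)^{-1/2}$. Lemma 6 applies with $\pi$ uniform on $\{\pm1\}$, $u(x)=\sqrt\xi\,x$ and $b^2=\sigma^2=2\xi$. It bounds the divergence of the transcripts by 1 if $c$ is small.

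Take $m=10^4/\xi^2\asymp W$. With probability at least $0.99$, the average of $\theta_j\theta_j'$ is within $\xi/4$ of its mean, which is $0$ or $\xi$. By (11), $\Gamma\asymp a^2\xi\asymp W^{-2\gamma-1/2}$.

**Fourth term.** We may assume $\log^4n\le W\le n$. Below this range the third term dominates the fourth, and above it the second does. Put $W'=W$ if $W\le W_0$ or $W\ge n^{4\gamma+\epsilon}$, and put $W'=W\log^4n$ otherwise. If $\gamma>1/4$, then $W\le n\le W_0$, so $W'=W$.

In the count experiment, take

$$m=\max\big\{(n^2W')^{1/(4\gamma+2)},\ (nW')^{1/(4\gamma+1)}\big\}.$$

Then $m\le n^3$, the amplitude $a$ is polynomially small in $n$, and

$$
a^4(\mu+\mu^2)W'\le6c_0^4,\qquad a^2\mu\le2c_0^2/\log^2n. \tag{13}
$$

Replace a pair of counts by $(0,0)$ whenever $|Z|>z_0$, for a threshold $z_0$ chosen below. By symmetry, the probability of this event does not depend on the sign. Since $u(0,0)=0$, the modified laws still have the form required by Lemma 6. There are three cases.

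1. *If $\mu\ge\log^2n$,* take $z_0=\sqrt\mu\log n\le\mu$. By (12), the modified $Z$ satisfies $\mathbb Ee^{Z^2/(C\mu)}\le2$. We may take $b^2=\sigma^2=4Ca^2\mu$, so $b^2\sigma^2\lesssim a^4\mu^2$.
2. *If $W\ge n^{4\gamma+\epsilon}$,* then $\mu\le2n^{-\epsilon/(4\gamma+1)}$. Take $z_0$ to be a constant integer with $\Pr(N^++N^->z_0)\le\mu^{z_0}\le n^{-4}$. Put $b=2az_0$ and $\sigma^2=16a^2\mu$. The exponential moment condition follows from (12) and the bound $e^x\le1+2x$ on $[0,1]$. So $b^2\sigma^2\lesssim a^4\mu$.
3. *Otherwise,* take $z_0=\log^2n$, with $b$ and $\sigma$ given by the same formulas as in case 2. So $b^2\sigma^2\lesssim a^4\mu\log^4n$.

In cases 1 and 3, (12) shows that a pair is modified with probability at most $2e^{-c\log^2n}$. So in all three cases, the modification changes the input laws by $o(1)$ in total variation. In all cases $\sigma\le b$. Also $|u|\le2az_0\le1/2$, by (13) in case 1 and by the smallness of $a$ in the others.

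If $W\le W_0$, then $m\lesssim n/\log^6n$ and case 1 applies. So case 3 occurs only when $W'=W\log^4n$. Hence (13) gives $C_0b^2\sigma^2(W+1)\le1$ in every case, provided $c_0$ is small. Lemma 6 and the testing argument show that the risk is at least a constant times

$$a^2\asymp\min\big\{(n^2W')^{-\gamma/(2\gamma+1)},\ (nW')^{-2\gamma/(4\gamma+1)}\big\}.\qquad∎$$

## C Proof of Corollary 3

Suppose first that $\gamma>1/4$. For $W\le n$, the sum of the last two terms of $\rho$, multiplied by $\sqrt n$, equals

$$
\Big(\frac{n^{1/(4\gamma+1)}}{W}\Big)^{2\gamma+1/2}+\Big(\frac{n^{1/(2\gamma)-1}}{W}\Big)^{\gamma/(2\gamma+1)}. \tag{14}
$$

This is bounded exactly when $W\gtrsim W_\star$. The two exponents of $n$ agree when $8\gamma^2=1$. Theorems 1 and 2 now give the first two rows of the table.

Suppose that $W_n/W_\star\to\infty$. Apply Proposition 4 with a budget of order $\min(W_n,n)$. Since $W_\star=o(n)$, the expression (14) tends to zero. Also $m\to\infty$ and $m/n\to0$. Hence the estimator is uniformly efficient.

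Conversely, suppose that $W_n\le CW_\star$ along a subsequence. Use the last two constructions of Section B.3 with $W=\lceil CW_\star\rceil$. They force a risk of at least $cn^{-1/2}$ on densities within $a=o(1)$ of the uniform density. For such densities, $\Phi_u(p,q)$ and $\Phi_v(p,q)$ are within $O(a)$ of constants. So $\mathbb E|L_n|=o(n^{-1/2})$, and uniform efficiency fails.

Now suppose that $\gamma\le1/4$. Storing all observations to $O(\log n)$ digits lets the decoder run the window estimator with $w=n$. By Proposition 5, this attains the minimax rate with $O(n\log n)$ bits. By Theorem 2, attaining that rate requires $W\ge n/(\log n)^C$. If $\gamma<1/4$, this forces $W\ge n^{4\gamma+\epsilon}$ for some $\epsilon>0$. The last statement of Theorem 2 then gives $W\gtrsim n$. ∎
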